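\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,mathtools}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\AVaR}{\mathrm{AVaR}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Exc}{\mathcal{E}}

\begin{document}

\title[A Bessel correction for risk measures]{A Bessel correction for the plug-in estimation of risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu$ be the law of a loss with values in a known bounded interval, and let $\mu_N$ be the empirical measure of an i.i.d.\ sample. For the average value at risk and many other law--invariant convex risk measures $\rho$, the estimator $\rho(\mu_N)$ is too small on average. We ask whether this can be repaired by correcting $\mu_N$ once, without reference to $\rho$, and at what price.

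We give an explicit correction $\tilde\mu_N$, which keeps the sample mean and stretches the gaps between the order statistics, such that $E[\rho(\tilde\mu_N)]\geq\rho(\mu)$ for all $\rho$, $\mu$ and $N$. For every spectral risk measure that has a continuous spectrum and is finite on Pareto losses of index two, the worst-case excess is $(\kappa(\rho)+o(1))/\sqrt N$ with an explicit constant $\kappa(\rho)$. No correction with the same guarantee has a smaller constant for any of these risk measures. A localized version is optimal in the same sense, and its excess for these risk measures is $o(1/\sqrt N)$ at each atomless $\mu$.
\end{abstract}

\maketitle

\section{Introduction}

Capital requirements are computed from data. An institution summarizes a future loss $X$ by a number $\rho(X)$, and since the law of $X$ is unknown, it evaluates $\rho$ on a finite set of historical or simulated scenarios. The standard choice of $\rho$ is the average value at risk at level $u\in[0,1)$,
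\begin{equation}\label{eq:avar}
\AVaR_u(X)=\inf_{m\in\mathbb R}\Big(m+\frac{1}{1-u}E[(X-m)^+]\Big).
\end{equation}
It belongs to the following class, for which we refer to \cite{FS}.

\begin{definition}[Risk measure]
In this article a \emph{risk measure} is a convex, increasing and law--invariant map $\rho\colon L^\infty\to\mathbb R$, over an atomless standard probability space, such that $\rho(0)=0$ and $\rho(X+m)=\rho(X)+m$ for $m\in\mathbb R$. We write $\rho(\nu):=\rho(X)$ if $X\sim\nu$.
\end{definition}

Let $X_1,\dots,X_N$ be independent copies of $X\sim\mu$, with empirical measure $\mu_N$. Bartl and Tangpi \cite{BT} give non-asymptotic bounds on the error of the plug-in estimator $\rho(\mu_N)$. They also stress that this error tends to have the wrong sign \cite[Remark 2.9]{BT}. For instance, exchanging the infimum in \eqref{eq:avar} with the expectation over the sample gives $E[\AVaR_u(\mu_N)]\leq\AVaR_u(\mu)$, so that too little capital is held on average.

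The empirical variance has the same defect. There it is removed by Bessel's correction, which can be seen as an operation on the data: dilate the sample about its mean by $\sqrt{N/(N-1)}$. An operation on the data is also what one would like in risk management. One scenario set is typically passed to several users who apply different risk measures, and their figures should all come from one loss distribution. This leads to the question:
\begin{center}
\emph{Can $\mu_N$ be corrected so that no risk measure is underestimated,}\\
\emph{and how much excess capital does this cost?}
\end{center}

In the main results of \cite{BT} the loss is a given bounded function of the underlying, so bounds on its range are known. Unless stated otherwise, we assume the same and normalize the range to $[0,1]$.

\begin{definition}[Prudent correction]
A \emph{correction} is a Markov kernel $T_N$ from $[0,1]^N$ to some compact interval. We also write $T_N$ for the random measure $T_N(X_1,\dots,X_N)$. The correction is \emph{prudent} if
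\[ E[\rho(T_N)]\geq\rho(\mu) \]
for every risk measure $\rho$ and every law $\mu$ on $[0,1]$. Its \emph{excess} for $\rho$ is
\[ \Exc(T_N,\rho):=\sup_\mu\big(E[\rho(T_N)]-\rho(\mu)\big), \]
where the supremum is over all laws on $[0,1]$.
\end{definition}

A crude prudent correction comes from confidence bands. Raise the empirical tail function on $[0,1)$ by $\sqrt{\log(2N)/N}$, cap it at one, and translate the resulting law by $1/N$. This costs $\sqrt{\log N/N}$ even when $\rho$ is the mean, which is of larger order than the statistical error. The real question is therefore the price.

\vspace{0.5em}
\emph{Our main results} are as follows. Stretching the $k$-th gap of the ordered sample by a factor of about
\[ 1+\frac{1}{\sqrt{2\pi k(1-k/N)}} \]
produces a correction $\tilde\mu_N$ that is prudent for every $N$ (Theorem \ref{thm:prudent}). For every spectral risk measure with continuous spectrum that is $2$-regular in the sense of \cite{BT}, we prove that
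\begin{equation}\label{eq:intro}
\lim_{N\to\infty}\sqrt N\inf_{T_N\text{ prudent}}\Exc(T_N,\rho)
=\frac1{\sqrt{2\pi}}\sup_{0<p<1}\frac{\rho(\Ber(p))-p}{\sqrt{p(1-p)}},
\end{equation}
where $\Ber(p)$ is the Bernoulli law (Theorem \ref{thm:sharp}). The infimum allows $T_N$ to be tuned to $\rho$. Nevertheless, the single correction $\tilde\mu_N$ attains the limit for all these risk measures at once. A localized variant does so too, and at each atomless $\mu$ its bias for these risk measures is $o(1/\sqrt N)$ (Theorem \ref{thm:local}).

\subsection{Related literature}
The bias of the empirical average value at risk is well studied in actuarial science. Kim and Hardy \cite{KH} reduce it with the bootstrap. Ko, Russo and Shyamalkumar \cite{KRS} show that no unbiased nonparametric estimator exists and compute the leading term of the bias. Russo and Shyamalkumar \cite{RS} bound the bias and show that it can be of order $1/\sqrt N$ for lattice laws. Pitera and Schmidt \cite{PS} introduce a different notion of unbiasedness, in which the secured position is assessed by $\rho$ itself.

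The work closest to ours is that of van Beesten, Koning and Morton \cite{BKM}. They estimate the minimizer in \eqref{eq:avar} from a second, independent sample. Through Kusuoka's representation, which we use in the same way, this gives upward biased estimators of all law--invariant coherent risk measures. Their estimators need no bound on the loss, but they are not obtained by evaluating $\rho$ at a distribution. For a spectral risk measure with unbounded spectrum they equal $+\infty$ whenever the main sample has the larger maximum. In \cite{BKM} the bias is shown to vanish asymptotically for regular expectation quadrangles and finite mixtures of $\AVaR$, and the accuracy in the general case is left for further research. The use of confidence bands for one-sided bounds goes back to Anderson \cite{An}; see also Coppens and Patrinos \cite{CP}.

On the size of the estimation error, we refer to \cite{BK} for central limit theorems and to \cite{BT,BE,Ka} for non-asymptotic results. The exponent $1/(q\vee2)$ in Theorem \ref{thm:rates} appears in Duchi and Namkoong \cite{DN} for risk measures defined by Cressie--Read divergences. We are not aware of earlier work on the best correction of the empirical measure that is prudent for all risk measures.

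\subsection{Organization of the rest of the paper}
Section \ref{sec:main} states the results. Prudence is proved in Section \ref{sec:prudence}, the upper bounds in Section \ref{sec:rates}, and the lower bound in \eqref{eq:intro} in Section \ref{sec:sharp}. Section \ref{sec:local} treats the localized correction, and Section \ref{sec:additional} contains the remaining proofs. The standard facts we use are listed in the appendix.

\section{Main results}\label{sec:main}

Order the sample as $X_{(1)}\geq\dots\geq X_{(N)}$, put $X_{(0)}:=1$ and $X_{(N+1)}:=0$, and let $\bar X$ be the sample mean. For $k=0,\dots,N$ set
\[ w_k:=X_{(k)}-X_{(k+1)},\qquad r_k:=\frac{k+1}{N+2},\qquad v_k:=\frac{k(N-k)}N. \]
The gaps $w_k$ are nonnegative and sum to one. The stretching factors involve the modified Bessel function $I_0$ through
\[ B(v):=e^{-v}I_0(v)=\frac1\pi\int_0^\pi e^{-v(1-\cos x)}\,dx,\qquad v\geq0. \]
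The function $B$ is decreasing, $B(0)=1$, and $\sqrt{2\pi v}\,B(v)\to1$ as $v\to\infty$ by Laplace's method.

\begin{definition}[Bessel correction]\label{def:bessel}
Let $\lambda_k:=\frac{N+2}{N+1}(1+B(v_k))\in[1,3]$ and define
\[ \tilde\mu_N:=\frac1{N+2}\sum_{j=0}^{N+1}\delta_{Y_j},\qquad
Y_j:=\bar X+\sum_{k=0}^N\lambda_kw_k\big(1_{\{j\leq k\}}-r_k\big). \]
\end{definition}

In words, we add the two endpoints to the sample, multiply the $k$-th gap by $\lambda_k$, and translate so that the mean is again $\bar X$. For $N=250$, the central gaps grow by about $5\%$ and the sixth gap from the top by about $17\%$.

\subsection{Results for general convex risk measures}

\begin{theorem}[Prudence]\label{thm:prudent}
For every $N\geq1$, every law $\mu$ on $[0,1]$ and every risk measure $\rho$,
\[ E[\rho(\tilde\mu_N)]\geq\rho(\mu). \]
\end{theorem}

Some of the scenarios $Y_j$ may exceed the largest possible loss. This cannot be avoided. In particular, no reweighting of the observations and the endpoints gives a useful prudent correction.

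\begin{proposition}\label{prop:range}
If $T_N$ is prudent and $T_N(x)$ is supported in $(-\infty,1]$ for all $x$, then $T_N(x)=\delta_1$ for all $x$.
\end{proposition}

Prudence needs no regularity of $\rho$, but convergence rates do. Following \cite[Definition 2.1]{BT}, we call $\rho$ \emph{$q$-regular}, for $q\in(1,\infty)$, if $\sup_n\rho(Z\wedge n)<\infty$ for every Pareto variable $Z$ with shape parameter $q$.

\begin{theorem}[Rates]\label{thm:rates}
Let $\rho$ be $q$-regular. There are $c,C>0$, depending only on $\rho$ and $q$, such that for all laws $\mu$ on $[0,1]$, all $N\geq1$ and all $\varepsilon>0$,
\begin{align*}
E\big[|\rho(\tilde\mu_N)-\rho(\mu)|\big]&\leq CN^{-1/(q\vee2)},\\
P\big[|\rho(\tilde\mu_N)-\rho(\mu)|\geq\varepsilon\big]&\leq C\exp\big(-cN\varepsilon^{q\vee2}\big).
\end{align*}
\end{theorem}

\begin{remark}
For comparison, the rate in \cite[Theorem 2.2]{BT}, which also covers hedging, is $N^{-1/2q}$. No estimator has a better exponent than $1/(q\vee2)$ for all $q$-regular $\rho$. For $q\leq2$ this is shown by the mean. For $q>2$ take the example of \cite[Section 6]{BT},
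\[ \rho:=\sup_{0<s\leq1}\big((1-s^{1/q})\AVaR_0+s^{1/q}\AVaR_{1-s}\big). \]
It is $q$-regular, because $\AVaR_{1-s}(Z)$ is a multiple of $s^{-1/q}$, and $\rho(\Ber(p))\geq p^{1/q}$. But with probability at least $1/2$, a sample from $\Ber(\frac1{2N})$ coincides with a sample from $\Ber(0)$.
\end{remark}

\subsection{Results for spectral risk measures and AVaR}
A risk measure is \emph{spectral} if it has the form
\[ \rho_\gamma:=\int_{(0,1]}\AVaR_{1-s}\,\gamma(ds) \]
for a probability $\gamma$ on $(0,1]$. Its \emph{spectrum} is the function $p\mapsto\int_{[p,1]}s^{-1}\gamma(ds)$ on $(0,1)$, which is continuous exactly when $\gamma$ has no atoms in $(0,1)$. By monotone convergence, $\rho_\gamma$ is $2$-regular exactly when $\int s^{-1/2}\gamma(ds)<\infty$. Define
\[ \kappa(\rho):=\frac1{\sqrt{2\pi}}\sup_{0<p<1}\frac{\rho(\Ber(p))-p}{\sqrt{p(1-p)}}. \]
The supremum is the largest loading, per unit of standard deviation, that $\rho$ charges for a binary loss. The next theorem is our main result.

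\begin{theorem}[The price of prudence]\label{thm:sharp}
Let $\rho$ be a $2$-regular spectral risk measure.
\begin{enumerate}[(i)]
\item The Bessel correction satisfies
\[ \limsup_{N\to\infty}\sqrt N\,\Exc(\tilde\mu_N,\rho)\leq\kappa(\rho). \]
\item If the spectrum of $\rho$ is continuous, then every sequence of prudent corrections satisfies
\[ \liminf_{N\to\infty}\sqrt N\,\Exc(T_N,\rho)\geq\kappa(\rho). \]
\end{enumerate}
\end{theorem}

The competitors in (ii) need not be linear in the order statistics, symmetric in the data, or mean preserving.

\begin{example}
Let $\rho(X):=E[X\vee X']$, where $X'$ is an independent copy of $X$. Then $\gamma(ds)=2s\,ds$ and $\kappa(\rho)=1/\sqrt{8\pi}$. For $N\geq2$ this risk measure has an exactly unbiased estimator, namely a $U$-statistic. The excess $1/\sqrt{8\pi N}$ is thus the price of reporting a distribution that is also prudent for the other risk measures.
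\end{example}

The spectrum of $\AVaR_u$ has a jump, so only part (i) applies directly. It gives the constant $\kappa(\AVaR_u)=\sqrt{u/(2\pi(1-u))}$. We do not determine the best constant at one prescribed level, but improvement is possible at no more than countably many levels at a time.

\begin{corollary}[Average value at risk]\label{cor:avar}
For every sequence of prudent corrections and all but countably many $u\in(0,1)$,
\[ \limsup_{N\to\infty}\sqrt N\,\Exc(T_N,\AVaR_u)\geq\sqrt{\frac{u}{2\pi(1-u)}}. \]
\end{corollary}

\subsection{A localized correction}
Theorem \ref{thm:sharp} concerns the worst $\mu$, whereas $\tilde\mu_N$ stretches every sample in the same way. In Section \ref{sec:local} we construct a correction $\hat\mu_N$, for $N\geq2$, that adapts to the data.

\begin{theorem}[Adaptation]\label{thm:local}
The correction $\hat\mu_N$ is prudent, has mean $\bar X$, and satisfies
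\begin{equation}\label{eq:sandwich}
\rho(\mu_N)\leq\rho(\hat\mu_N)\leq\rho(\tilde\mu_N)+6/N
\end{equation}
for every risk measure $\rho$. Theorems \ref{thm:rates} and \ref{thm:sharp}(i) hold for $\hat\mu_N$ as well. Moreover, for each fixed law $\mu$ on $[0,1]$ the following hold.
\begin{enumerate}[(i)]
\item If the support of $\mu$ is an interval and $\rho$ is $q$-regular for some $q<2$, then
\[ \sqrt N\big(\rho(\hat\mu_N)-\rho(\mu_N)\big)\to0\quad\text{almost surely and in }L^1. \]
If the support is not an interval, there is $u\in(0,1)$ such that no sequence of prudent corrections has this property for $\rho=\AVaR_u$.
\item If $\mu$ is atomless and $\rho$ is a $2$-regular spectral risk measure, then
\[ \sqrt N\big(E[\rho(\hat\mu_N)]-\rho(\mu)\big)\to0. \]
\end{enumerate}
\end{theorem}

In the first case of (i), any limit law of $\sqrt N(\rho(\mu_N)-\rho(\mu))$ carries over unchanged to the prudent estimator.

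\subsection{Unbounded losses and hedging}
The known range can be dispensed with if $\rho\leq\AVaR_u$ for some $u<1$. Such a $\rho$ extends to all laws with finite mean by formula \eqref{eq:kusuoka}. Let $\mu_N^\circ$ be given by Definition \ref{def:bessel} with $w_0$ and $w_N$ replaced by zero, and write $p(t):=\mu((t,\infty))$.

\begin{proposition}[Unbounded losses]\label{prop:unbounded}
Let $N\geq2$ and let $\rho$ be a risk measure.
\begin{enumerate}[(i)]
\item Suppose that $\rho\leq\AVaR_u$ and put $R_N:=\rho(\mu_N^\circ)+\frac{3(w_1+w_{N-1})}{(1-u)N}$. For every law $\mu$ on $\mathbb R$ with finite mean we have $E[R_N]\geq\rho(\mu)$ and, with an absolute constant $C$,
\[ E\big[|R_N-\rho(\mu)|\big]\leq\frac C{1-u}\int_{\mathbb R}\sqrt{\frac{p(t)(1-p(t))}N}\wedge\big(p(t)(1-p(t))\big)\,dt. \]
The right hand side tends to zero as $N\to\infty$.
\item If a positively homogeneous $R\colon\mathbb R^N\to\mathbb R$ satisfies $E[R(X_1,\dots,X_N)]\geq\rho(\mu)$ for all finitely supported $\mu$, then $\rho\leq\AVaR_u$ for some $u<1$.
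\end{enumerate}
\end{proposition}

Finally, consider the hedging problem of \cite{BT}. Let $F,G_1,\dots,G_e$ be bounded measurable functions of an underlying $S$ with values in a Polish space. Let $\mathcal G\subset\mathbb R^e$ be bounded and countable, with $0\leq F+g\cdot G\leq1$ for $g\in\mathcal G$, and put $\pi:=\inf_{g\in\mathcal G}\rho((F+g\cdot G)(S))$. The usual splitting of the sample \cite{MMW} gives the following.

\begin{corollary}[Hedging]\label{cor:hedging}
Let $S_1,\dots,S_{2N}$ be independent copies of $S$. Let $\hat g$ be a measurable $1/N$-minimizer of the plug-in risk based on $S_1,\dots,S_N$. Put $\tilde\pi_N:=\rho(\tilde\mu_N)$, computed from the losses $X_n:=(F+\hat g\cdot G)(S_{N+n})$. Then $E[\tilde\pi_N]\geq\pi$. If $\rho$ is $q$-regular, then also $E[|\tilde\pi_N-\pi|]\leq CN^{-1/2q}$ with $C$ independent of $N$.
\end{corollary}

\section{Prudence of the Bessel correction}\label{sec:prudence}

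We first fix notation. The letter $C$ denotes a constant that may change from line to line and never depends on $N$. Under $P_p$ and $E_p$, the variable $K$ is binomial with parameters $N$ and $p$. For a law $\nu$ with finite mean, let $Q_\nu$ be its \emph{decreasing} quantile function on $(0,1)$, and set
\[ L_\nu(s):=\int_0^sQ_\nu(r)\,dr=s\,\AVaR_{1-s}(\nu),\qquad \Gamma(r,s):=r\wedge s-rs. \]
The function $\Gamma$ is symmetric, it is concave and $1$-Lipschitz in each variable, and
\begin{equation}\label{eq:Gamma}
0\leq\Gamma(r,s)\leq\big(r(1-r)\big)\wedge\big(s(1-s)\big).
\end{equation}
By the layer cake formula, $L_\mu(s)=sE[X]+\int_{\mathbb R}\Gamma(p(t),s)\,dt$. In particular,
\begin{equation}\label{eq:L}
L_{\mu_N}(s)=s\bar X+\sum_kw_k\Gamma(k/N,s),\qquad
L_{\tilde\mu_N}(s)=s\bar X+\sum_k\lambda_kw_k\Gamma(r_k,s).
\end{equation}

To a probability $\gamma$ on $(0,1]$ we attach the functions
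\[ h(p):=\rho_\gamma(\Ber(p))=\int\Big(\frac ps\wedge1\Big)\gamma(ds),\qquad
D(p):=h(p)-p=\int\frac{\Gamma(p,s)}s\,\gamma(ds), \]
and $f(p):=D(p)/\sqrt{p(1-p)}$. Both $h$ and $D$ are continuous, concave and nonnegative, and $D(0)=D(1)=0$. We have
\begin{equation}\label{eq:spectral}
\rho_\gamma(\mu)=E[X]+\int_{\mathbb R}D(p(t))\,dt,\qquad
\rho_\gamma(\tilde\mu_N)=\bar X+\sum_k\lambda_kw_kD(r_k).
\end{equation}
For laws on $[0,1]$, the first formula reads $\rho_\gamma(\mu)=\int_0^1h(p(t))\,dt$.

The count $K(t):=\#\{n:X_n>t\}$ is binomial with parameters $N$ and $p(t)$, and $w_k$ is the length of $\{t\in[0,1]:K(t)=k\}$. Hence, for all numbers $a_0,\dots,a_N$,
\begin{equation}\label{eq:gaps}
E\Big[\sum_kw_ka_k\Big]=\int_0^1E_{p(t)}[a_K]\,dt.
\end{equation}
Jensen's inequality $E_p[D(K/N)]\leq D(p)$ thus gives $E[\rho_\gamma(\mu_N)]\leq\rho_\gamma(\mu)$. The factors $\lambda_k$ are designed to reverse it. For $p\in(0,1)$ let
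\[ m(r,p):=\frac rp\wedge\frac{1-r}{1-p}=\frac{\Gamma(r,p)}{p(1-p)}\in[0,1]. \]
Every concave $\varphi\colon[0,1]\to[0,\infty)$ satisfies
\begin{equation}\label{eq:tent}
\varphi(r)\geq m(r,p)\,\varphi(p),
\end{equation}
so only one test function has to be considered for each $p$.

\begin{lemma}\label{lem:key}
For all $N\geq1$ and $p\in(0,1)$ we have $E_p[\lambda_Km(r_K,p)]\geq1$. Consequently,
\[ E_p[\lambda_K\varphi(r_K)]\geq\varphi(p) \]
for all $p\in[0,1]$ and all concave $\varphi$ on $[0,1]$ with $\varphi(0)=\varphi(1)=0$.
\end{lemma}

\begin{proof}
\begin{enumerate}[(a)]
\item Let $b_j:=\binom{N+1}jp^j(1-p)^{N+1-j}$. By the choice of $r_k$,
\[ P_p[K=k]\,\frac p{r_k}=\frac{N+2}{N+1}\,b_{k+1},\qquad
P_p[K=k]\,\frac{1-p}{1-r_k}=\frac{N+2}{N+1}\,b_k. \]
Since $(b_j)$ is unimodal, it follows that
\[ E_p\Big[\frac1{m(r_K,p)}\Big]=\frac{N+2}{N+1}\sum_{k=0}^N(b_k\vee b_{k+1})\leq\frac{N+2}{N+1}\big(1+\max_jb_j\big). \]
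\item We bound $\max_jb_j$ by a classical Fourier argument; see \cite{MR} for estimates of this kind. We have
\[ |1-p+pe^{ix}|^2=1-2p(1-p)(1-\cos x)\leq e^{-2p(1-p)(1-\cos x)}. \]
Fourier inversion therefore gives
\[ \max_jb_j\leq\frac1\pi\int_0^\pi|1-p+pe^{ix}|^{N+1}dx\leq B\big((N+1)p(1-p)\big). \]
\item As a positive combination of exponentials, $1+B$ is log-convex. So $\sqrt{1+B}$ is convex and decreasing. Since $E_p[v_K]=(N-1)p(1-p)$, Jensen's inequality and the first two steps yield
\[ E_p\big[\sqrt{\lambda_K}\big]^2\geq\frac{N+2}{N+1}\Big(1+B\big((N-1)p(1-p)\big)\Big)\geq E_p\Big[\frac1{m(r_K,p)}\Big]. \]
By the Cauchy--Schwarz inequality, the left hand side is at most
\[ E_p[\lambda_Km(r_K,p)]\cdot E_p\Big[\frac1{m(r_K,p)}\Big]. \]
This proves the first claim. The second follows from \eqref{eq:tent} if $p\in(0,1)$, and it is trivial if $p\in\{0,1\}$.\qedhere
\end{enumerate}
\end{proof}

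\begin{proof}[Proof of Theorem \ref{thm:prudent}]
By \eqref{eq:spectral}, \eqref{eq:gaps} and Lemma \ref{lem:key},
\[ E[\rho_\gamma(\tilde\mu_N)]=E[X]+\int_0^1E_{p(t)}[\lambda_KD(r_K)]\,dt\geq\rho_\gamma(\mu) \]
for every $\gamma$. The representation \eqref{eq:kusuoka} then gives
\[ E[\rho(\tilde\mu_N)]\geq\sup_{\gamma\in\mathcal M}\big(E[\rho_\gamma(\tilde\mu_N)]-\beta(\gamma)\big)\geq\rho(\mu).\qedhere \]
\end{proof}

\section{Rates and deviation inequalities}\label{sec:rates}

By \eqref{eq:L}, we have $L_{\tilde\mu_N}-L_{\mu_N}=\sum_kw_kd_k$, where
\[ d_k(s):=\lambda_k\Gamma(r_k,s)-\Gamma(k/N,s). \]
Put $c_k:=B(v_k)\sqrt{v_k+1}+N^{-1/2}$. These numbers are bounded by an absolute constant, and $c_k\to(2\pi)^{-1/2}$ as $v_k\to\infty$. From $(k+1)(N+1-k)=k(N-k)+N+1$ we also get
\begin{equation}\label{eq:rk}
1/5\leq Nr_k(1-r_k)\leq v_k+1.
\end{equation}

\begin{lemma}\label{lem:size}
For all $k$, all $s\in[0,1]$ and all $\gamma$,
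\begin{gather}
0\leq d_k(s)\leq3s(1-s),\label{eq:d1}\\
d_k(s)\leq c_k\sqrt{s(1-s)/N}+\big(s\wedge\tfrac1N\big)\leq C\sqrt{s/N},\label{eq:d2}\\
0\leq\lambda_kD(r_k)-D(k/N)\leq c_kf(r_k)/\sqrt N+h(1/N).\label{eq:d3}
\end{gather}
\end{lemma}

\begin{proof}
For $0<k<N$, both $\frac{k+1}k$ and $\frac{N-k+1}{N-k}$ are at least $\frac{N+1}N$. Hence $m(r_k,k/N)\geq\frac{N+1}{N+2}\geq1/\lambda_k$, and \eqref{eq:tent} gives both lower bounds. For $k\in\{0,N\}$ they are trivial. The upper bound in \eqref{eq:d1} follows from \eqref{eq:Gamma}.

Next, $\lambda_k-1\leq B(v_k)+2/N$. Together with \eqref{eq:rk} and $r_k(1-r_k)\leq1/4$, this shows that
\[ (\lambda_k-1)\sqrt{Nr_k(1-r_k)}\leq c_k. \]
So $(\lambda_k-1)\Gamma(r_k,s)\leq c_k\sqrt{s(1-s)/N}$ by \eqref{eq:Gamma}, and $(\lambda_k-1)D(r_k)\leq c_kf(r_k)/\sqrt N$. Finally, $|r_k-k/N|\leq1/N$. This implies $|\Gamma(r_k,s)-\Gamma(k/N,s)|\leq s\wedge\frac1N$. It also implies $|D(r_k)-D(k/N)|\leq h(1/N)$, because $h$ is increasing and subadditive and $h(1/N)\geq1/N$.
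\end{proof}

The following is a version of \cite[Lemmas 4.4 and 4.5]{BT}. Note that $\tilde\mu_N$ is supported in $[-3,4]$.

\begin{lemma}\label{lem:regular}
Let $\rho$ be $q$-regular and let $\mathcal M_0:=\{\gamma\in\mathcal M:\beta(\gamma)\leq15\}$. For all laws $\nu,\nu'$ on $[-7,7]$,
\[ |\rho(\nu)-\rho(\nu')|\leq\sup_{\gamma\in\mathcal M_0}|\rho_\gamma(\nu)-\rho_\gamma(\nu')|. \]
Moreover, $\gamma((0,p])\leq h(p)\leq Cp^{1/q}$ for all $\gamma\in\mathcal M_0$ and $p\in(0,1]$.
\end{lemma}

\begin{proof}
Since $\rho(\nu)\geq-7$ and $\rho_\gamma(\nu)\leq7$, the supremum in \eqref{eq:kusuoka} can be restricted to $\mathcal M_0$. This gives the first claim. Let $P[Z\geq t]=t^{-q}$ for $t\geq1$. If $n\geq p^{-1/q}$, then $Z\wedge n$ dominates $p^{-1/q}$ times the indicator of an event of probability $p$. Hence $p^{-1/q}h(p)-15\leq\sup_n\rho(Z\wedge n)<\infty$. The bound $\gamma((0,p])\leq h(p)$ is clear from the formula for $h$.
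\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
Put $a:=1/(q\vee2)\leq1/2$ and let $\gamma\in\mathcal M_0$, so that $h(p)\leq Cp^a$.
\begin{enumerate}[(a)]
\item As $D(p)\leq h(p)\wedge(1-p)$, we have $f(p)\leq C(p(1-p))^{a-1/2}$. By \eqref{eq:rk}, the right hand side of \eqref{eq:d3} is at most $CN^{-a}$. Summing against the $w_k$ and using Lemma \ref{lem:regular}, we obtain $|\rho(\tilde\mu_N)-\rho(\mu_N)|\leq CN^{-a}$.
\item For $0\leq y<x\leq1$, concavity of $h$ gives
\[ h(x)-h(y)\leq h(x)\Big(1-\frac yx\Big)\leq Cx^a\Big(1-\frac yx\Big)^{2a}\leq C(\sqrt x-\sqrt y)^{2a}. \]
By Lemma \ref{lem:regular} and Jensen's inequality, $|\rho(\mu_N)-\rho(\mu)|\leq CW^a$, where
\[ W:=\int_0^1\big(\sqrt{K(t)/N}-\sqrt{p(t)}\big)^2dt. \]
\item Integrating \eqref{eq:chernoff} gives $E_p[\exp(\frac N2(\sqrt{K/N}-\sqrt p)^2)]\leq3$. Jensen's inequality in $t$ then shows that $E[e^{NW/2}]\leq3$. Since $|\rho(\tilde\mu_N)-\rho(\mu)|\leq C(W+1/N)^a$, the moment bound follows from $E[W]\leq C/N$ and the deviation bound from Markov's inequality.\qedhere
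\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(i)]
Let $\rho=\rho_\gamma$. We have $p^{-1/2}(\frac ps\wedge1)\leq s^{-1/2}$, so $h(p)=o(\sqrt p)$ as $p\to0$ by dominated convergence. Since also $D(p)\leq1-p$, the function $f$ extends continuously to $[0,1]$ with $f(0)=f(1)=0$. By $E[\rho(\mu_N)]\leq\rho(\mu)$ and \eqref{eq:d3},
\[ \sqrt N\,\Exc(\tilde\mu_N,\rho)\leq\max_kc_kf(r_k)+o(1). \]
Given $\varepsilon>0$, choose $v^*$ such that $c_k\leq(2\pi)^{-1/2}+\varepsilon$ whenever $v_k\geq v^*$. For the remaining $k$, we have $r_k(1-r_k)\leq(v^*+1)/N$ by \eqref{eq:rk}, so that $f(r_k)\to0$ uniformly. The limit superior is therefore at most $((2\pi)^{-1/2}+\varepsilon)\max f$. Let $\varepsilon\to0$.
\end{proof}

\section{Sharpness of the constant}\label{sec:sharp}

The lower bound uses only Bernoulli laws. The quantile function of $\Ber(p)$ has one jump, of size one, at $p$. A correction has to guess where this jump is, and prudence forces it to compensate for a wrong guess by enlarging the jump. We turn this into an estimation problem for $p$ and bound its Bayes risk, as in the proof of the local asymptotic minimax theorem \cite[Chapter 8]{vdV}.

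Two features are specific to our problem. The guess is a measure whose mass is controlled only in expectation. Also, the loss function is in general asymmetric, but it is symmetric to first order at a maximizer of $f$. The latter explains why one correction is optimal for all $\rho$ at once.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(ii)]
Write $\Exc_N:=\Exc(T_N,\rho)\geq0$. We may assume that $\kappa(\rho)>0$, and we may work along a subsequence that realizes the limit inferior and satisfies $\Exc_N\leq C/\sqrt N$.

Let $p^*\in(0,1)$ maximize $f$. The spectrum is the derivative of $h$, so $D$ is continuously differentiable on $(0,1)$. The condition $f'(p^*)=0$ reads
\begin{equation}\label{eq:foc}
D'(p^*)=\theta(1-2p^*),\qquad\text{where }\theta:=\frac{D(p^*)}{2p^*(1-p^*)}>0.
\end{equation}
We also have $h(p^*)<1$. Otherwise $D(p)=1-p$ on $[p^*,1]$ and $D'(p^*)=-1$, while \eqref{eq:foc} would give $D'(p^*)=\frac1{2p^*}-1$.

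\begin{enumerate}[(a)]
\item We first express prudence in terms of the jumps. For a compactly supported law $\nu$, let $M_\nu$ be its mean and let $\sigma_\nu:=-dQ_\nu$, a finite positive measure on $(0,1)$. By Fubini's theorem,
\[ L_\nu(s)=sM_\nu+\int\Gamma(r,s)\,\sigma_\nu(dr),\qquad\rho(\nu)=M_\nu+\int D\,d\sigma_\nu. \]
Let $M_k$ and $\sigma_k$ be the averages of $M_{T_N(x)}$ and $\sigma_{T_N(x)}$ over all $x\in\{0,1\}^N$ with $k$ ones. For $p\in(0,1)$ put
\[ \xi(p):=E_p[M_K]-p,\qquad A(p):=E_p\Big[\int m(r,p)\,\sigma_K(dr)\Big]. \]
Apply prudence under $\Ber(p)$ to the mean and to $\AVaR_{1-p}$, whose true value is $1$. This gives
\begin{equation}\label{eq:constraints}
\xi(p)\geq0,\qquad A(p)\geq1-\frac{\xi(p)}{1-p}.
\end{equation}
By the definition of the excess,
\begin{equation}\label{eq:excess}
\Exc_N\geq\xi(p)+E_p\Big[\int D\,d\sigma_K\Big]-D(p).
\end{equation}

\item Next we identify the loss function. For $r,p\in(0,1)$ set
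\[ \ell(r,p):=\frac{D(r)}{m(r,p)}-D(p)=
\begin{cases}
p\,\frac{D(r)}r-D(p)&\text{if }r\leq p,\\[2pt]
(1-p)\frac{D(r)}{1-r}-D(p)&\text{if }r\geq p.
\end{cases} \]
By concavity of $D$, the function $\ell(\cdot,p)$ is nonincreasing on $(0,p]$ and nondecreasing on $[p,1)$, and it vanishes at $p$. Let
\[ V(p):=E_p\Big[\int\ell(r,p)\,m(r,p)\,\sigma_K(dr)\Big]\geq0. \]
Then \eqref{eq:excess} and \eqref{eq:constraints} yield
\begin{equation}\label{eq:master}
\Exc_N\geq\xi(p)+D(p)(A(p)-1)+V(p)\geq\frac{1-h(p)}{1-p}\,\xi(p)+V(p).
\end{equation}

\item By \eqref{eq:foc}, the left and right derivatives of $\ell(\cdot,p^*)$ at $p^*$ are
\[ D'(p^*)-\frac{D(p^*)}{p^*}=-\theta\qquad\text{and}\qquad D'(p^*)+\frac{D(p^*)}{1-p^*}=\theta. \]
Fix $\varepsilon\in(0,1/2)$. By continuity of $D'$ and the monotonicity of $\ell$, there is $\delta>0$ such that $I:=[p^*-\delta,p^*+\delta]\subset(0,1)$ and
\begin{equation}\label{eq:loss}
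\ell(r,p)\geq(1-\varepsilon)\,\theta\,(|r-p|\wedge\delta)\qquad\text{for all }p\in I,\ r\in(0,1).
\end{equation}
Decreasing $\delta$, we may assume that for all such $p$ and $r$ we also have $h(p)<1$ and
\begin{equation}\label{eq:close}
1-\varepsilon\leq\frac{m(r,p)}{m(r,p^*)}\leq\frac1{1-\varepsilon},\qquad
\frac{p(1-p)}{p^*(1-p^*)}\geq(1-\varepsilon)^2.
\end{equation}
Let $I'$ and $I''$ be the closed intervals with center $p^*$ and radii $(1-\varepsilon)\delta$ and $(1-2\varepsilon)\delta$. Put $\Lambda_k:=\int m(r,p^*)\,\sigma_k(dr)$.

\item We claim that
\begin{equation}\label{eq:mass}
\liminf_{N\to\infty}\frac1{N+1}\sum_{k/N\in I'}\Lambda_k\geq2\delta(1-\varepsilon)(1-2\varepsilon).
\end{equation}
By \eqref{eq:master}, $\xi\to0$ uniformly on $I$. So \eqref{eq:constraints} and \eqref{eq:close} give $E_p[\Lambda_K]\geq1-\varepsilon-o(1)$, uniformly on $I$.

To discard the indices with $k/N\notin I'$, note that $D(p^*)\Lambda_k\leq\int D\,d\sigma_k$ by \eqref{eq:tent}. Hence \eqref{eq:excess} and $\xi\geq0$ show that $E_p[\Lambda_K]\leq C$ for all $p\in(0,1)$. Since $\int_0^1P_p[K=k]\,dp=\frac1{N+1}$, integration gives $\sum_k\Lambda_k\leq C(N+1)$. For $p\in I''$ and $k/N\notin I'$, Hoeffding's inequality gives $P_p[K=k]\leq e^{-2N\varepsilon^2\delta^2}$. Therefore
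\[ \sum_{k/N\in I'}P_p[K=k]\,\Lambda_k\geq1-\varepsilon-o(1)\qquad\text{uniformly in }p\in I''. \]
Integrating over $I''$ proves \eqref{eq:mass}.

\item Let $\Theta_k$ have the density $p\mapsto(N+1)P_p[K=k]$, and set
\[ \alpha_N:=\min_{k/N\in I'}\ \inf_{r\in(0,1)}E\big[(|r-\Theta_k|\wedge\delta)\,1_{\{\Theta_k\in I\}}\big]. \]
We claim that
\begin{equation}\label{eq:bayes}
\liminf_{N\to\infty}\sqrt N\,\alpha_N\geq(1-\varepsilon)\sqrt{2p^*(1-p^*)/\pi}.
\end{equation}
Take any sequences $k=k(N)$ and $r=r(N)$ with $k/N\in I'$. Every subsequence has a further subsequence along which $k/N\to p\in I'$ and $\sqrt N(r-k/N)\to z\in[-\infty,\infty]$. By \eqref{eq:beta}, $\sqrt N(\Theta_k-k/N)$ converges in law to a centered Gaussian $Z$ with variance $p(1-p)$, and $P[\Theta_k\in I]\to1$. By Fatou's lemma, $\sqrt N$ times the expectation above has limit inferior at least
\[ E[|z-Z|]\geq E[|Z|]=\sqrt{2p(1-p)/\pi}. \]
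With \eqref{eq:close}, this proves \eqref{eq:bayes}.

\item Finally, integrate \eqref{eq:master} over $I$. By \eqref{eq:loss}, \eqref{eq:close} and Fubini's theorem,
\[ 2\delta\,\Exc_N\geq\int_IV(p)\,dp\geq(1-\varepsilon)^2\,\theta\,\alpha_N\,\frac1{N+1}\sum_{k/N\in I'}\Lambda_k. \]
Now \eqref{eq:mass} and \eqref{eq:bayes} give
\[ \liminf_{N\to\infty}\sqrt N\,\Exc_N\geq(1-\varepsilon)^4(1-2\varepsilon)\,\theta\sqrt{2p^*(1-p^*)/\pi}. \]
Since $\theta\sqrt{2p^*(1-p^*)/\pi}=f(p^*)/\sqrt{2\pi}=\kappa(\rho)$, it remains to let $\varepsilon\to0$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:avar}]
Put $g_N(s):=\sqrt N\,\Exc(T_N,\AVaR_{1-s})$ and $c(s):=\sqrt{(1-s)/(2\pi s)}$. As a supremum of continuous functions, $g_N$ is lower semicontinuous on $(0,1)$. The set of exceptional $s=1-u$ is the union over $n$ of the relatively closed sets
\[ \mathcal A_n:=\{s\in(0,1):g_N(s)\leq c(s)-1/n\text{ for all }N\geq n\}. \]
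Suppose that some $\mathcal A_n$ is uncountable, and let $s_0\in\mathcal A_n$ be a condensation point. For large $j$, the set $\mathcal A_n\cap[s_0-1/j,s_0+1/j]$ is compact and uncountable, so it carries an atomless probability $\gamma_j$. For $N\geq n$,
\[ \sqrt N\,\Exc(T_N,\rho_{\gamma_j})\leq\int g_N\,d\gamma_j\leq\int c\,d\gamma_j-\frac1n. \]
Theorem \ref{thm:sharp}(ii) applies to $\rho_{\gamma_j}$, and hence
\[ \int c\,d\gamma_j-\frac1n\geq\kappa(\rho_{\gamma_j})\geq\frac1{\sqrt{2\pi s_0(1-s_0)}}\int\frac{\Gamma(s_0,s)}s\,\gamma_j(ds). \]
As $j\to\infty$, this becomes $c(s_0)-1/n\geq c(s_0)$, a contradiction.
\end{proof}

\section{The localized correction}\label{sec:local}

At tail level $s$, only the gaps with $k/N$ close to $s$ cause bias. We therefore keep only their part of the correction, and then restore concavity in $s$. For $N\geq2$ let $\tau:=\sqrt{2\log N/N}$ and
\begin{equation}\label{eq:Phi}
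\Phi(s):=L_{\mu_N}(s)+\sum_{k:\,|k/N-s|\leq\tau}w_kd_k(s)+\frac{6s(1-s)}N.
\end{equation}
Let $\hat L$ be the least concave majorant of $\Phi$ on $[0,1]$. Since $d_k\geq0$ and the last function below is concave,
\begin{equation}\label{eq:Lsandwich}
L_{\mu_N}(s)\leq\Phi(s)\leq\hat L(s)\leq L_{\tilde\mu_N}(s)+\frac{6s(1-s)}N.
\end{equation}
It follows that $\hat L(0)=0$, that $\hat L(1)=\bar X$, and that $\hat L$ is Lipschitz with slopes in $[-6,7]$. We define $\hat\mu_N$ as the law with decreasing quantile function $\hat L'$, so that $L_{\hat\mu_N}=\hat L$. It depends continuously on the data, because taking least concave majorants is a contraction in the supremum norm.

\begin{lemma}\label{lem:local}
For every law $\mu$ on $[0,1]$ and every $s\in[0,1]$, we have $E[\Phi(s)]\geq L_\mu(s)$.
\end{lemma}

\begin{proof}
By \eqref{eq:L} and \eqref{eq:gaps}, it suffices to show that for all $p$,
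\[ E_p\big[\Gamma(K/N,s)+d_K(s)1_{\{|K/N-s|\leq\tau\}}\big]\geq\Gamma(p,s)-\frac{6s(1-s)}N. \]
Suppose first that $|p-s|\leq\tau/2$. Without the indicator, the left hand side is at least $\Gamma(p,s)$ by Lemma \ref{lem:key}. By Hoeffding's inequality, the indicator vanishes with probability at most $2e^{-N\tau^2/2}=2/N$. The claim follows from \eqref{eq:d1}.

Suppose next that $p>s+\tau/2$. We drop $d_K\geq0$ and note that
\[ \Gamma(p,s)-E_p[\Gamma(K/N,s)]=E_p[(s-K/N)^+]. \]
By Hoeffding's inequality, this is at most $s/N$. It is also at most
\[ \int_{\tau/2}^\infty e^{-2Nx^2}dx\leq\frac{e^{-N\tau^2/2}}{2N\tau}=\frac{\tau}{4N\log N}\leq\frac\tau{2N}\leq\frac{1-s}N. \]
So it is at most $2s(1-s)/N$. The case $p<s-\tau/2$ follows from the symmetry $\Gamma(1-r,1-s)=\Gamma(r,s)$.
\end{proof}

We also need a lower bound on the bias of the plug-in estimator; compare \cite{RS}.

\begin{lemma}\label{lem:jump}
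Let $s\in(0,1)$ and $J:=Q_\mu(s-)-Q_\mu(s+)$. Then
\[ \liminf_{N\to\infty}\sqrt N\big(L_\mu(s)-E[L_{\mu_N}(s)]\big)\geq J\sqrt{\frac{s(1-s)}{2\pi}}. \]
\end{lemma}

\begin{proof}
The difference equals $\int_0^1\big(\Gamma(p(t),s)-E_{p(t)}[\Gamma(K/N,s)]\big)dt$, and the integrand is nonnegative. On an interval of length $J$ we have $p(t)=s$, and there the integrand is $E_s[(s-K/N)^+]$. By the central limit theorem and uniform integrability, this is asymptotic to $\sqrt{s(1-s)/(2\pi N)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Lemma \ref{lem:local} gives $E[\hat L]\geq L_\mu$. By \eqref{eq:kusuoka}, this implies prudence, and \eqref{eq:Lsandwich} implies \eqref{eq:sandwich}. In view of \eqref{eq:sandwich}, Theorem \ref{thm:sharp}(i) holds for $\hat\mu_N$. So does step (a) in the proof of Theorem \ref{thm:rates}, and hence that theorem. By \eqref{eq:Lsandwich} and \eqref{eq:d2},
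\begin{equation}\label{eq:global}
0\leq\hat L(s)-L_{\mu_N}(s)\leq C\sqrt{s/N}.
\end{equation}

For the remaining claims we may assume that $X_n=Q_\mu(U_n)$ with independent uniform $U_n$. Then $X_{(k)}=Q_\mu(U_{k:N})$ for the increasing order statistics $U_{k:N}$. By the Glivenko--Cantelli theorem, $\Delta_N:=\max_k|U_{k:N}-k/N|\to0$ and $L_{\mu_N}\to L_\mu$ uniformly, almost surely.

\begin{enumerate}[(a)]
\item We prove (i). Let
\[ \eta_N:=\frac1{\sqrt N}+\sup_s\sum_{0<k<N,\ |k/N-s|\leq\tau}w_k. \]
By \eqref{eq:Gamma}, $d_0$ and $d_N$ are at most $3/N$. So \eqref{eq:d2} gives $\Phi\leq L_{\mu_N}+C\eta_N/\sqrt N$. The right hand side is concave, so it also bounds $\hat L$. Together with \eqref{eq:global} and Lemma \ref{lem:regular}, this yields
\begin{align*}
\sqrt N\big(\rho(\hat\mu_N)-\rho(\mu_N)\big)
&\leq C\sup_{\gamma\in\mathcal M_0}\int\Big(\frac{\eta_N}s\wedge\frac1{\sqrt s}\Big)\gamma(ds)\\
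&\leq C\int_0^\infty\Big(\frac{\eta_N}y\wedge\frac1{y^2}\Big)^{1/q}dy
\leq C\eta_N^{2/q-1}.
\end{align*}
The second inequality is the layer cake formula, and the last integral converges because $1<q<2$.

If the support of $\mu$ is an interval, then $Q_\mu$ is uniformly continuous, say with modulus $\omega$. The sums in $\eta_N$ telescope, so
\begin{equation}\label{eq:eta}
\eta_N\leq N^{-1/2}+\omega(2\tau+1/N+2\Delta_N)\to0
\end{equation}
almost surely. As $\eta_N\leq2$, convergence in $L^1$ follows as well.

If the support is not an interval, then $Q_\mu$ jumps at some $s\in(0,1)$. For prudent $T_N$ we have $E[L_{T_N}(s)]\geq L_\mu(s)$. By Lemma \ref{lem:jump}, $\sqrt N\,E[L_{T_N}(s)-L_{\mu_N}(s)]$ does not tend to zero, and we take $u:=1-s$.

\item Now let $\mu$ be atomless, so that $L_\mu$ is strictly concave. Fix $s\in(0,1)$ and $\zeta>0$ with $[s-2\zeta,s+2\zeta]\subset(0,1)$. We claim that, almost surely for all large $N$,
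\begin{equation}\label{eq:localmaj}
\hat L(s)-L_{\mu_N}(s)\leq H_N:=\sup_{|s'-s|\leq\zeta}\big(\Phi(s')-L_{\mu_N}(s')\big).
\end{equation}
Let $\psi\geq L_{\mu_N}$ be affine with $\psi(s)=L_{\mu_N}(s)$. The function $\psi-L_{\mu_N}$ is nondecreasing to the right of $s$. Since $\psi(s+\zeta)=2\psi(s+\zeta/2)-\psi(s)$, its value at $s+\zeta$ is at least
\[ 2L_{\mu_N}(s+\zeta/2)-L_{\mu_N}(s)-L_{\mu_N}(s+\zeta). \]
This has a strictly positive limit, and the same argument applies to the left of $s$. Since $\Phi-L_{\mu_N}\leq C/\sqrt N$, we eventually have $\Phi\leq\psi$ outside $[s-\zeta,s+\zeta]$. Then the affine function $\psi+H_N$ majorizes $\Phi$, which proves \eqref{eq:localmaj}.

\item Only indices with $|k/N-s|\leq\zeta+\tau$ enter $H_N$. For these, $c_k\to(2\pi)^{-1/2}$ uniformly, and the sum of their gaps $w_k$ is eventually at most $Q_\mu(s-2\zeta)-Q_\mu(s+2\zeta)$. We insert \eqref{eq:d2} into \eqref{eq:localmaj}, let $N\to\infty$, and then let $\zeta\to0$. With $J$ as in Lemma \ref{lem:jump}, this gives
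\[ \limsup_{N\to\infty}\sqrt N\big(\hat L(s)-L_{\mu_N}(s)\big)\leq J\sqrt{\frac{s(1-s)}{2\pi}} \]
almost surely. By \eqref{eq:global} and Fatou's lemma, the same bound holds for the expectations. Combining it with Lemma \ref{lem:jump} and prudence, we obtain
\[ \sqrt N\big(E[\hat L(s)]-L_\mu(s)\big)\to0. \]
This quantity vanishes at $s=1$. It lies in $[0,C\sqrt s]$ by \eqref{eq:global} and $E[L_{\mu_N}]\leq L_\mu$. Since $\int s^{-1/2}\gamma(ds)<\infty$, we may divide by $s$, integrate against $\gamma$, and use dominated convergence. This proves (ii).\qedhere
\end{enumerate}
\end{proof}

\section{Additional proofs}\label{sec:additional}

\subsection{The proof of Proposition \ref{prop:range}}
Fix $x\in[0,1]^N$ and $s\in(0,1)$, and let $\mu:=s\delta_1+\frac{1-s}N\sum_n\delta_{x_n}$. Then $\AVaR_{1-s}(\mu)=1\geq\AVaR_{1-s}(T_N)$, so prudence forces equality almost surely. The sample equals $x$ with positive probability. Hence $\AVaR_{1-s}(T_N(x))=1$, which means that $T_N(x)(\{1\})\geq s$. Let $s\to1$.\qed

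\subsection{The proof of Proposition \ref{prop:unbounded}}
\begin{enumerate}[(a)]
\item Let $\rho\leq\AVaR_u$ and $\gamma\in\mathcal M$. Testing with $x$ times a Bernoulli variable and letting $x\to\infty$ gives $h(p)\leq\frac p{1-u}\wedge1$. Hence $h$ is $\frac1{1-u}$-Lipschitz, and $D(p)\leq\frac{\Gamma(p,1-u)}{1-u}\leq\frac{p(1-p)}{1-u}$. By \eqref{eq:tent}, Lemma \ref{lem:key} and $\lambda_km\leq3$,
\begin{align*}
E_p\big[\lambda_KD(r_K)1_{\{0<K<N\}}\big]&\geq D(p)\big(1-3(1-p)^N-3p^N\big)\\
&\geq D(p)-\frac{3\,(P_p[K=1]+P_p[K=N-1])}{(1-u)N}.
\end{align*}
Put $p=p(t)$ and integrate over $t\in\mathbb R$. Since $E[w_k]=\int_{\mathbb R}P_{p(t)}[K=k]\,dt$ for $0<k<N$, formula \eqref{eq:spectral} gives
\[ E\Big[\rho_\gamma(\mu_N^\circ)+\frac{3(w_1+w_{N-1})}{(1-u)N}\Big]\geq\rho_\gamma(\mu). \]
By \eqref{eq:kusuoka}, $E[R_N]\geq\rho(\mu)$.

\item For $0<k<N$ we have $v_k\geq1/2$. By \eqref{eq:rk} and the bounds on $h$ and $D$, the right hand side of \eqref{eq:d3} is then at most $\frac{C\sqrt{v_k}}{(1-u)N}$. Therefore
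\[ |R_N-\rho(\mu)|\leq\frac C{1-u}\int_{\mathbb R}\Big(\frac{\sqrt{v_{K(t)}}}N+\Big|\frac{K(t)}N-p(t)\Big|\Big)dt. \]
By Jensen's inequality, $E_p[\sqrt{v_K}]/N$ and $E_p[|K/N-p|]$ are at most $\sqrt{p(1-p)/N}$. Both are also at most $2p(1-p)$, by $\sqrt{v_k}\leq2v_k$ and by the triangle inequality, respectively. This is the stated bound. It tends to zero by dominated convergence, since $\int p(t)(1-p(t))\,dt<\infty$ when $\mu$ has a finite mean.

\item For (ii), note that $R(0)=0$ and let $M:=\max_{\{0,1\}^N}R$. Testing with $x$ times a Bernoulli variable gives $xh(p)-\beta(\gamma)\leq xMNp$ for all $x>0$ and $\gamma\in\mathcal M$. So $h(p)\leq(MNp)\wedge1$, and $p=1$ shows that $MN\geq1$. By \eqref{eq:spectral}, $\rho_\gamma\leq\AVaR_u$ for $u:=1-\frac1{MN}$. As $\beta\geq0$, the same holds for $\rho$.\qed
\end{enumerate}

\subsection{The proof of Corollary \ref{cor:hedging}}
Let $\varrho(g)$ be the true risk of $(F+g\cdot G)(S)$, and let $\varrho_N(g)$ be its plug-in estimate from $S_1,\dots,S_N$. Conditionally on these observations, Theorem \ref{thm:prudent} gives $E[\tilde\pi_N]\geq E[\varrho(\hat g)]\geq\pi$. For $q$-regular $\rho$, Theorem \ref{thm:rates} gives $E[|\tilde\pi_N-\varrho(\hat g)|]\leq CN^{-1/(q\vee2)}$. Moreover,
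\[ 0\leq\varrho(\hat g)-\pi\leq\frac1N+2\sup_{g\in\mathcal G}|\varrho_N(g)-\varrho(g)|. \]
For bounded $F$, $G$ and $\mathcal G$, the last supremum has expectation at most $CN^{-1/2q}$ by \cite[Theorem 4.1 with $p=\infty$]{BT}.\qed

\appendix
\section{Standard results}

\subsection{The spectral representation}
For every risk measure $\rho$ there are a set $\mathcal M$ of probabilities on $(0,1]$ and a function $\beta\colon\mathcal M\to[0,\infty)$ such that
\begin{equation}\label{eq:kusuoka}
\rho(\nu)=\sup_{\gamma\in\mathcal M}\big(\rho_\gamma(\nu)-\beta(\gamma)\big)
=\sup_{\gamma\in\mathcal M}\Big(\int\frac{L_\nu(s)}s\,\gamma(ds)-\beta(\gamma)\Big)
\end{equation}
for all compactly supported $\nu$; see \cite{Ku,JST} and \cite[Section 4.5]{FS}. In particular, $\rho$ is weakly lower semicontinuous on the laws supported in a fixed compact interval. So $\rho(T_N)$ is a bounded random variable for every correction $T_N$.

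\subsection{Binomial and beta laws}
Let $\mathrm{kl}(x,p)$ be the relative entropy of $\Ber(x)$ with respect to $\Ber(p)$. By \cite[Theorem 1]{Ho}, $P_p[K/N\geq x]\leq e^{-N\mathrm{kl}(x,p)}$ for $x\geq p$, and likewise for the lower tail. With $\mathrm{kl}(x,p)\geq2(x-p)^2$, this is Hoeffding's inequality. With $\mathrm{kl}(x,p)\geq(\sqrt x-\sqrt p)^2$, it gives
\begin{equation}\label{eq:chernoff}
P_p\big[N(\sqrt{K/N}-\sqrt p)^2\geq y\big]\leq2e^{-y}\qquad\text{for all }y\geq0.
\end{equation}

Finally, let $\Theta_k$ have the beta law with parameters $k+1$ and $N-k+1$. If $k/N\to p\in(0,1)$, then
\begin{equation}\label{eq:beta}
\sqrt N(\Theta_k-k/N)\to\mathcal N(0,p(1-p))\qquad\text{in law}.
\end{equation}
This follows from the central limit theorem and the delta method, on writing $\Theta_k$ as a ratio of sums of independent exponential variables.

\begin{thebibliography}{99}

\bibitem{An} T.~W. Anderson, \emph{Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function}, Bull. Int. Statist. Inst. \textbf{43} (1969).

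\bibitem{BE} D.~Bartl and S.~Eckstein, \emph{Optimal nonparametric estimation of the expected shortfall risk}, arXiv:2405.00357.

\bibitem{BT} D.~Bartl and L.~Tangpi, \emph{Non-asymptotic convergence rates for the plug-in estimation of risk measures}, Math. Oper. Res. \textbf{48} (2023); arXiv:2003.10479.

\bibitem{BKM} E.~R. van Beesten, N.~W. Koning, and D.~P. Morton, \emph{Assessing solution quality in risk-averse stochastic programs}, arXiv:2408.15690.

\bibitem{BK} D.~Belomestny and V.~Kr\"atschmer, \emph{Central limit theorems for law-invariant coherent risk measures}, J. Appl. Probab. \textbf{49} (2012).

\bibitem{CP} P.~Coppens and P.~Patrinos, \emph{Ordered risk minimization: learning more from less data}, arXiv:2303.09196.

\bibitem{DN} J.~Duchi and H.~Namkoong, \emph{Learning models with uniform performance via distributionally robust optimization}, Ann. Statist. \textbf{49} (2021).

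\bibitem{FS} H.~F\"ollmer and A.~Schied, \emph{Stochastic finance: an introduction in discrete time}, 4th ed., De Gruyter, 2016.

\bibitem{Ho} W.~Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. \textbf{58} (1963).

\bibitem{JST} E.~Jouini, W.~Schachermayer, and N.~Touzi, \emph{Law invariant risk measures have the Fatou property}, Adv. Math. Econ. \textbf{9} (2006).

\bibitem{Ka} T.~Kania, \emph{Coherent risk from finite models}, arXiv:2602.00784.

\bibitem{KH} J.~H.~T. Kim and M.~R. Hardy, \emph{Quantifying and correcting the bias in estimated risk measures}, ASTIN Bull. \textbf{37} (2007).

\bibitem{KRS} B.~Ko, R.~P. Russo, and N.~D. Shyamalkumar, \emph{A note on nonparametric estimation of the CTE}, ASTIN Bull. \textbf{39} (2009).

\bibitem{Ku} S.~Kusuoka, \emph{On law invariant coherent risk measures}, Adv. Math. Econ. \textbf{3} (2001).

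\bibitem{MMW} W.-K. Mak, D.~P. Morton, and R.~K. Wood, \emph{Monte Carlo bounding techniques for determining solution quality in stochastic programs}, Oper. Res. Lett. \textbf{24} (1999).

\bibitem{MR} L.~Mattner and B.~Roos, \emph{A shorter proof of Kanter's Bessel function concentration bound}, Probab. Theory Related Fields \textbf{139} (2007).

\bibitem{PS} M.~Pitera and T.~Schmidt, \emph{Unbiased estimation of risk}, J. Banking Finance \textbf{91} (2018).

\bibitem{RS} R.~P. Russo and N.~D. Shyamalkumar, \emph{Bounds for the bias of the empirical CTE}, Insurance Math. Econom. \textbf{47} (2010).

\bibitem{vdV} A.~W. van der Vaart, \emph{Asymptotic statistics}, Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
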